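\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dep}{\mathsf{dep}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\ETH}{\textsf{ETH}}
\newcommand{\GDCST}{\texttt{G-DCST}}

\title{A Short Hardness Proof for\\ Dependency Constrained Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a graph $G$ and a digraph $D$ on its edge set, we ask for a spanning
tree of $G$ that contains, along with each of its edges, all in-neighbors of
that edge in $D$. Viana, Camp\^elo, Sau, and Silva proved that this problem is
\NP-complete, and has no $2^{o(|V(G)|+|E(G)|)}$-time algorithm under the
Exponential Time Hypothesis, even if $G$ is outerplanar, chordal, and of
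diameter two, and the components of $D$ have at most three vertices and are
all out-stars, all directed paths, or all in-stars. We give a simpler proof,
starting from \texttt{3-SAT}, in which one graph and one correctness argument
serve for all three cases. The graph is just a set of triangles sharing a
vertex, so the result obtained is slightly stronger.
\end{abstract}

\section{Introduction}

Consider a graph $G$ and a digraph $D$ with $V(D)=E(G)$. The in-neighbors in
$D$ of an edge $e$ are its \emph{dependencies}, and they form the set
$\dep(e)$. In the \textsc{Generalized Dependency Constrained Spanning Tree}
problem (\GDCST) of Viana, Camp\^elo, Sau, and Silva~\cite{VCSS}, the input
also includes functions $\ell,u\colon E(G)\to\mathbb N$. One must decide
whether $G$ has a spanning tree $T$ such that
\[
  \ell(e)\le |\dep(e)\cap E(T)|\le u(e)\qquad\text{for every } e\in E(T).
\]

The main hardness result of~\cite{VCSS}, stated there as result~(i) and proved
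in Theorems~1--3, concerns the case $\ell=u=|\dep|$, where an edge can be used
only together with all of its dependencies. It says that this case is
\NP-complete on outerplanar chordal graphs of diameter two, even if the
components of $D$ have at most three vertices and are all out-stars, all
directed paths, or all in-stars. Under the Exponential Time Hypothesis (\ETH),
it also excludes running time $2^{o(|V(G)|+|E(G)|)}$ for these instances.

\paragraph{Our contribution.}
We reprove this result in full. The idea is to encode a truth assignment in the
edges that the tree \emph{omits}. If $G$ consists of triangles sharing a vertex,
then a spanning tree omits one freely chosen edge of each triangle, and the
dependencies say that omissions propagate along the arcs of $D$. A bare
triangle can therefore choose a literal of a clause, or a value for a variable.

The proof in~\cite{VCSS} encodes the assignment in the edges that the tree
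keeps. It needs a cut edge and a dependency to make each variable gadget binary,
and a fan for each clause, in which the selected edges must be completed to a
tree. That completion has to be revised for directed paths. In-stars require a
second graph, with a further gadget for each occurrence of a literal, and a
second correctness proof. None of these steps is needed here: the three cases
differ only in one row of a table of arcs. The only outside facts used in the
proof are the \NP-completeness of \texttt{3-SAT} and its standard \ETH{} lower
bound.

\paragraph{Related work.}
We first discuss spanning trees, and then the sources of our ingredients.

\paragraph{\it Dependency and conflict constraints:}
The case $\ell=u=|\dep|$ was introduced by Viana and Camp\^elo~\cite{VC}. They
proved it \NP-complete when $D$ is a union of arborescences of height two and
$G$ is planar and chordal, with diameter two or maximum degree three. As we
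recall it, their result already holds for chordal cacti, so we claim no novelty
for using triangles as blocks. From~\cite{VCSS} we retain the use of formulas
with at most two occurrences per literal, the universal vertex, and the idea of
replacing an out-star by a directed path. The analogous problem with conflicts
between edges is hard when the conflict graph consists of paths of length
two~\cite{DPSW}, but its feasibility version is polynomial on cacti~\cite{ZKP}.

\paragraph{\it Reductions from satisfiability:}
Selecting one literal per clause, with no two of them complementary, is the
viewpoint of Karp's reduction to \textsc{Clique}~\cite{Karp}. Letting the
selected literal force the value of its variable is the usual way to prove that
resolving software package dependencies is hard; see, for instance,
\cite[Theorem~3.1.4]{Gibb}. Our in-star case is essentially that reduction,
carried out on omitted edges. To bound the number of occurrences we use Tovey's
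cycle of implications~\cite{Tovey}. The resulting normal form is known~\cite{BKS},
and we include its short proof to show that it has linear size.

\paragraph{Organization.}
Section~\ref{sec:defs} fixes the terminology and the normal form,
Section~\ref{sec:np} gives the reduction, and Section~\ref{sec:conclusion} adds
two remarks.

\section{Definitions and notation}\label{sec:defs}

\paragraph{Graphs.}
A \emph{friendship graph} consists of $t\ge2$ triangles that share one vertex
and are otherwise disjoint. It has $2t+1$ vertices and $3t$ edges, and it is
simple, outerplanar, chordal, and of diameter two.

We write $e\to f$ for an arc $(e,f)$ of $D$, so that $e\to f$ means
$e\in\dep(f)$. A set $X\subseteq V(D)$ is \emph{closed} if $e\in X$ and $e\to f$
imply $f\in X$. An \emph{out-star} (\emph{in-star}) is a star with all arcs
directed away from (towards) its center. As in~\cite{VCSS}, a single vertex or a
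single arc counts as an out-star, an in-star, and a directed path.

\paragraph{Satisfiability and the Exponential Time Hypothesis.}
The \texttt{3-SAT} problem is \NP-complete~\cite{Karp}. Unless the \ETH{} fails,
it cannot be solved in time $2^{o(r)}$ on formulas with $r$ clauses~\cite{IPZ}.
We allow a clause to repeat a literal, and each position in a clause counts as a
separate \emph{occurrence}. Call a CNF formula \emph{normal} if every clause has
exactly three positions and every literal has at most two occurrences.

\begin{lemma}\label{lem:normal}
A \texttt{3-SAT} formula with $r$ clauses can be turned, in polynomial time, into
an equisatisfiable normal formula with $6r$ variables and $7r$ clauses.
\end{lemma}

\begin{proof}
Fill each clause to three positions by repeating a literal. For each variable,
appearing in $h$ positions say, put new variables $z_1,\dots,z_h$ in these
positions, keeping the signs. With further new variables $y_1,\dots,y_h$ and
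$z_{h+1}=z_1$, add the clauses
\[
  (\bar z_i\vee y_i\vee y_i)\quad\text{and}\quad
  (\bar y_i\vee \bar y_i\vee z_{i+1}),\qquad i=1,\dots,h.
\]
They express the cycle
$z_1\Rightarrow y_1\Rightarrow z_2\Rightarrow\dots\Rightarrow y_h\Rightarrow z_1$,
so they hold exactly when these $2h$ variables are equal. Each of $y_i,\bar y_i$
occurs twice. Each of $z_i,\bar z_i$ occurs once in the new clauses and at most
once in the old ones. Finally, each of the $3r$ old positions contributes two
variables and two new clauses.
\end{proof}

\section{\NP-completeness results}\label{sec:np}

We begin by restating the problem in terms of the omitted edges.

\begin{lemma}\label{lem:omit}
Let $G$ be a friendship graph and let $\ell=u=|\dep|$. Then $(G,D,\ell,u)$ is a
\textsf{yes}-instance of \GDCST{} if and only if some closed set
$X\subseteq E(G)$ contains exactly one edge of each triangle.
\end{lemma}

\begin{proof}
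The graph $G-X$ is acyclic if and only if $X$ has at least one edge of each
triangle, and connected if and only if $X$ has at most one. It satisfies the
dependencies if and only if $f\notin X$ implies $e\notin X$ for every arc
$e\to f$, that is, if and only if $X$ is closed.
\end{proof}

Cases (a), (b), and (c) of the following theorem imply Theorems~1, 2, and~3
of~\cite{VCSS}, respectively.

\begin{theorem}\label{thm:main}
\GDCST{} is \NP-complete when $G$ is a friendship graph,
$\ell(e)=u(e)=|\dep(e)|$ for all $e\in E(G)$, and $D$ is restricted to any one
of the following classes:
\begin{enumerate}[(a),nosep]
  \item disjoint unions of out-stars with at most two arcs each;
  \item disjoint unions of directed paths with at most two arcs each;
  \item disjoint unions of in-stars with at most two arcs each.
\end{enumerate}
Assuming the \ETH, none of the three cases has a $2^{o(n+m)}$-time algorithm,
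where $n=|V(G)|$ and $m=|E(G)|$.
\end{theorem}

\begin{proof}
The tree is a certificate of membership in \NP. For hardness, let $\phi$ be a
normal formula. The friendship graph $G$ has the following triangles.
\begin{itemize}
  \item Each clause has one triangle, whose edges we identify with the three
  occurrences in the clause.
  \item Each variable $x$ has four triangles, indexed by $i,j\in\{1,2\}$. Two
  edges of triangle $(i,j)$ are named $x_{ij}$ and $\bar x_{ij}$, and are called
  \emph{copies} of the literals $x$ and $\bar x$, respectively. The third edge
  has no name.
\end{itemize}
For every variable $x$, the digraph $D$ has the arcs below, according to the case.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c}
 & \text{for the $i$-th occurrence $p$ of $x$}
 & \text{for the $j$-th occurrence $q$ of $\bar x$}\\ \hline
\text{(a) out-stars} & x_{i1}\leftarrow p\to x_{i2}
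                     & \bar x_{1j}\leftarrow q\to \bar x_{2j}\\
\text{(b) paths}     & p\to x_{i1}\to x_{i2}
                     & q\to \bar x_{1j}\to \bar x_{2j}\\
\text{(c) in-stars}  & p\to x_{11}
                     & q\to \bar x_{11}
\end{array}
\]
In (a) and (b), a positive occurrence thus takes the copies of $x$ in one row of
a $2\times2$ array of triangles, and a negative occurrence takes the copies of
$\bar x$ in one column. The displayed triples are pairwise disjoint. In (c),
each of $x_{11}$ and $\bar x_{11}$ receives at most two arcs. So $D$ belongs to
the required class. We show that $\phi$ is satisfiable if and only if there is a
set $X$ as in Lemma~\ref{lem:omit}.

Given a satisfying assignment, let $X$ consist of all copies of true literals,
together with one occurrence of a true literal from each clause. Then $X$ has
exactly one edge of each triangle. Every arc leads from an occurrence or copy of
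a literal to a copy of the same literal, so $X$ is closed.

Conversely, let $X$ be closed, with exactly one edge of each triangle. Suppose
that it contains both the $i$-th occurrence of $x$ and the $j$-th occurrence of
$\bar x$. Then it contains $x_{ij}$ and $\bar x_{ij}$ in cases (a) and (b), and
$x_{11}$ and $\bar x_{11}$ in case (c). These are two edges of one triangle, a
contradiction. Hence some assignment makes all occurrences in $X$ true. Since
$X$ contains an occurrence from every clause, this assignment satisfies $\phi$.

By Lemma~\ref{lem:normal}, we have reduced \texttt{3-SAT} with $r$ clauses, in
polynomial time, to an instance with $7r+4\cdot6r=31r$ triangles. This proves
\NP-hardness and, as $n+m=O(r)$, the lower bound under the \ETH.
\end{proof}

The problem with $\ell=u=|\dep|$ is called \texttt{A-DCST} in~\cite{VCSS}. In
its variant \texttt{L-DCST}, a tree edge that has dependencies needs at least
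one of them in the tree. The two problems agree when all in-degrees in $D$ are
at most one, as in cases (a) and (b). We therefore also recover Corollary~1
of~\cite{VCSS}.

\begin{corollary}
On friendship graphs, both conclusions of Theorem~\ref{thm:main} hold for
\texttt{A-DCST} in cases (a)--(c), and for \texttt{L-DCST} in cases (a) and (b).
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

The reduction uses only the fact that a spanning tree of $G$ omits one freely
chosen edge of each triangle. We may therefore take the triangles
vertex-disjoint and join them in a chain by pairwise disjoint cut edges, left
isolated in $D$. Hence Theorem~\ref{thm:main} also holds with friendship graphs
replaced by outerplanar chordal graphs of maximum degree three.

On the other hand, unless $\textsf{P}=\NP$, the bound of two arcs per component
cannot be lowered to one. Indeed, for $\ell=u=|\dep|$, result~(a)
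of~\cite{VCSS} solves \GDCST{} in polynomial time when $D$ is an oriented
matching.

\end{document}
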